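\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Problem}{Problem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}

\title{Velocity-Free Nash Equilibrium Seeking for Strongly Monotone Games with a Clock and One Bit of Memory per Player}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much memory double-integrator players need to reach a Nash equilibrium when their velocities are not measured. Existing strategies keep at least one real-valued observer or filter state per player. We consider games whose pseudo-gradient is strongly monotone and Lipschitz with known constants, and players with exact measurements and a common clock. It is shown that one bit per player, rewritten at scheduled times, is enough. The first strategy stores the sign of the player's own gradient. It is time-periodic and globally exponentially convergent, with gains that are spread geometrically over the players. The second stores the parity of the player's quantized position. It has equal gains and converges exponentially if a bound on the initial error is known. A volume argument shows that $N$ players need at least $2N\log_2(\rho/\varepsilon)$ scheduled bit writes to reduce the worst-case error in positions and velocities from $\rho$ to $\varepsilon$, whatever locally Lipschitz position feedback acts between the writes. A third one-bit strategy attains this bound up to an additive term $CN$, with $C$ an absolute constant. It works on every connected graph, with each player seeing only its own and its neighbors' positions. It needs $\rho$, $\varepsilon$ and a bounded set containing the equilibrium to be known, and it is very slow.
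\end{abstract}

\section{Introduction}

Players with second-order dynamics must be brought to rest as well as steered to the Nash equilibrium. In \cite{Ye19}\cite{Romano}, the required damping was obtained from measured velocities. The recent protocol in \cite{Wen} has only one controller state per action coordinate, but it also measures the full physical state. In \cite{YYY}, Ye, Yin and Yin removed the velocity sensors. They first used an observer with two states per player, asked whether this order can be reduced, and answered with a filter that has one state per player. The distributed versions of their strategies have $N+2$ and $N+1$ states per player. An output-based algorithm for higher-order players was given in \cite{High}, again with an observer. In \cite{END}, sparsity of the costs was used to reduce the number of stored estimates. In \cite{Ren}, the bits sent over the channels were counted, while each player still holds an estimate of every action. \textbf{All the velocity-free designs among these store at least one real number per player. This leaves open how far the reduction begun in \cite{YYY} can be taken.}

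Controllers with finite memory have been studied outside game theory. Artstein \cite{Artstein} stabilized a harmonic oscillator from its position with a timed finite automaton, and hybrid output feedback of this kind was developed for known linear plants in \cite{Liberzon}\cite{Litsyn}. The principle that one bit can shrink phase-space volume by a factor of at most two goes back to Landauer \cite{Landauer}. It underlies the limits of control in \cite{TL} and the data-rate theorem in \cite{NE}. The coders that attain the data-rate bound know the plant and are not limited in memory. In our problem the closed loop is nonlinear, no player knows the target, and each player must overwrite its only bit in order to record anything.

This paper works under the assumptions on the game made in \cite{YYY}, with exact measurements and a common clock. Its contributions are the following.
\begin{enumerate}
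\item The filter state of \cite{YYY} is replaced by one bit. A sign-based strategy uses only the player's own gradient and is globally exponentially convergent, with geometrically spread gains. A parity-based strategy has equal gains and an explicit rate, given a bound on the initial error. To our knowledge, these are the first velocity-free seeking strategies for such games that store no real-valued function of past measurements.
\item Reducing the worst-case error from $\rho$ to $\varepsilon$ is shown to take at least $2N\log_2(\rho/\varepsilon)$ scheduled writes, for any finite memory and any locally Lipschitz position feedback. In particular, a clock without memory does not suffice. The proof is the classical volume argument, combined with the fact that position feedback preserves volume.
\item The lower bound is attained up to $O(N)$ by a distributed one-bit strategy on every connected graph, given $\rho$, $\varepsilon$ and a bounded set that contains the equilibrium. Thus the optimal cost is two writes per player for each binary digit of accuracy. Up to the additive term, it does not depend on the condition number, the graph or the size of the memory. This result concerns the number of writes only, and the strategy is very slow.
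\end{enumerate}

Section \ref{pf} states the problem. Section \ref{mr} presents the first two strategies and the lower bound. The matching distributed strategy is constructed in Section \ref{ext}. Section \ref{ex} works through an example, and Section \ref{conc} concludes.

\section{Problem Formulation}\label{pf}

\begin{Problem}
Player $i\in\{1,\dots,N\}$ has a cost $f_i(\x)$, where $\x=[x_1,\dots,x_N]^T\in\R^N$, and obeys
\begin{equation}\label{dyn}
\dot x_i=v_i,\qquad \dot v_i=u_i .
\end{equation}
Design inputs under which $\x(t)$ tends to the Nash equilibrium $\x^*$ and $\vv(t)$ tends to zero, given that \textbf{velocities are not measured and only finitely many bits can be stored.} Determine how many times these bits must be written.
\end{Problem}

Let $\PP_i(\x)=\partial f_i(\x)/\partial x_i$ and $\PP=[\PP_1,\dots,\PP_N]^T$, and let $H$ be the Jacobian of $\PP$. The Euclidean norm is $\|\cdot\|$. The error is measured by
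\[
Z(t)=\max\{\|\x(t)-\x^*\|_\infty,\ \|\vv(t)\|_\infty\}.
\]

\begin{Assumption}\label{A1}
Every $f_i$ is of class $C^2$.
\end{Assumption}
\begin{Assumption}\label{A2}
For a known $m>0$ and all $\x,\x'\in\R^N$, $(\x-\x')^T(\PP(\x)-\PP(\x'))\ge m\|\x-\x'\|^2$.
\end{Assumption}
\begin{Assumption}\label{A3}
For a known $h$ and all $\x\in\R^N$, $\|H(\x)\|\le h$.
\end{Assumption}

A continuous strongly monotone map has exactly one zero, and the zero of $\PP$ is the unique Nash equilibrium. We write $\kappa=h/m\ge1$ and $L=h^2/m$.

A \emph{finite-memory strategy} has a finite vector $\bb$ of bits with a given initial value, and a schedule of \emph{writes} that is fixed in advance. Every bounded time interval contains finitely many writes. A write at time $t$ replaces one designated bit by a function of $(t,\x(t),\bb)$. The inputs are
\begin{equation}\label{model}
\uu=U(t,\x,\bb),
\end{equation}
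where $U$ is piecewise continuous in $t$ and locally Lipschitz in $\x$, uniformly on bounded time intervals. The number of writes in $[0,t)$ is denoted by $W(t)$.

The strategy is a \emph{one-bit strategy} if $\bb=(b_1,\dots,b_N)$, and if $u_i$ and the values written to $b_i$ involve no bit other than $b_i$ and no cost other than $f_i$.

\begin{Remark}
The clock carries no information about the trajectory, and Theorem \ref{lower} shows that it cannot replace memory. A scheduled write is counted even when it leaves the bit unchanged. Writes triggered at arbitrary state-dependent instants are outside the model.
\end{Remark}

\section{Main results}\label{mr}

In this section player $i$ has access to $\PP_i(\x)$, as in the centralized strategies of \cite{YYY}. Two one-bit strategies are designed first, and the lower bound follows.

\subsection{A sign-based Nash equilibrium seeking strategy}

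Let the bit take the values $\pm1$, and define $F(b,g)=2g-b|g|$. Thus $F(b,g)=g$ if $bg\ge0$, and $F(b,g)=3g$ otherwise.

Put $\tau_0=1/\sqrt L$ and $n=\lceil10\kappa\rceil$. Let $\mathcal T\subset[0,\infty)$ be the set that starts at $0$, has $n$ gaps of length $\tau_0$ followed by $n$ gaps of length $\sqrt2\,\tau_0$, and repeats with period $T_0=n(1+\sqrt2)\tau_0$. For an integer $M\ge2$, let $\omega_i=M^{N-i}$. The strategy of player $i$ is
\begin{equation}\label{sign}
u_i=-\omega_i^2F(b_i,\PP_i(\x)),\qquad
b_i\leftarrow\operatorname{sgn}\PP_i(\x(t))\quad\text{when }\omega_it\in\mathcal T,
\end{equation}
where either sign may be written if $\PP_i(\x(t))=0$.

\begin{Remark}
The bit records on which side of its best response the player was last seen. The spring on the other side is then stiffened, which adds no energy. If the player has crossed by the next write, softening that spring removes energy. Switched stiffness is the mechanism of \cite{Artstein}. The two incommensurate gaps exclude resonance with the unknown oscillation period. The geometric gains follow the idea of Fisher and Fuller \cite{FF} for stabilizing a matrix by diagonal scaling.
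\end{Remark}

We begin with one player whose gradient is perturbed. Let $\mathcal F$ be the set of functions $\varphi:\R\to\R$ with $\varphi(0)=0$ and all difference quotients in $[m,L]$.

\begin{Lemma}\label{scalar}
There are a positive integer multiple $T$ of $T_0$ and a constant $C$, depending only on $m$ and $h$, with the following property. Let $\varphi\in\mathcal F$, and let $z=(e,w)$ and a continuous function $g$ satisfy
\[
\dot e=w,\qquad \dot w=-F(b,g),\qquad |g-\varphi(e)|\le\eta\quad\text{on }[0,T].
\]
Here $b\in\{\pm1\}$ changes only at times in $\mathcal T$, and its new value satisfies $bg\ge0$ at each such time. Then
\begin{equation}\label{sc}
\|z(T)\|\le\tfrac14\|z(0)\|+C\eta,\qquad \sup_{[0,T]}\|z\|\le C(\|z(0)\|+\eta).
\end{equation}
\end{Lemma}
\begin{proof}
Since $|F(b,g)|\le3(L|e|+\eta)$, the second bound follows from Gronwall's inequality for any fixed $T$. For the first, define
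\[
E=\tfrac12w^2+\Phi(e),\qquad \Phi(e)=\int_0^e\varphi(s)\,ds .
\]
The ratio $\sqrt E/\|z\|$ lies between positive constants that depend only on $m$ and $L$.

Suppose first that $\eta=0$ and $z(0)\ne0$. Consider a gap $[t',t'']$ of $\mathcal T$ with bit $b$. On it, $E+2\Phi(e)\mathbf 1_{\{be<0\}}$ is constant, and the second term vanishes at $t'$. Hence
\begin{equation}\label{energy}
E(t'')=E(t')-2\Phi(e(t''))\mathbf 1_{\{be(t'')<0\}} .
\end{equation}
We claim that $E(T_0)<E(0)$. Otherwise $be\ge0$ at both ends of every gap in $[0,T_0]$. The function $e$ is a nonzero solution of $\ddot e+k(t)e=0$ with $m\le k(t)\le3L$. Its zeros are simple, and by Sturm comparison they are at least $\pi/\sqrt{3L}>\sqrt2\,\tau_0$ apart. Therefore $be\ge0$ throughout every gap. It follows that $\ddot e=-\varphi(e)$ on $[0,T_0]$, and that every zero of $e$ in this interval belongs to $\mathcal T$.

A nonzero solution of $\ddot e=-\varphi(e)$ is periodic. It vanishes in every closed interval of length $\pi/\sqrt m$, and its period $\Theta$ is at most $2\pi/\sqrt m$. Each of the two blocks of $n$ equal gaps has length at least $n\tau_0\ge3\pi/\sqrt m$, so each contains two zeros at distance $\Theta$. Thus $\Theta$ is a positive integer multiple of both $\tau_0$ and $\sqrt2\,\tau_0$. This is impossible, and the claim follows.

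Next, there are $\varrho<1$ and $\eta_0>0$ such that $E(0)=1$ and $\eta\le\eta_0$ imply $E(T_0)\le\varrho^2$. If not, take a sequence of functions $\varphi$ and of solutions with $E(0)=1$, $\eta\to0$ and $\liminf E(T_0)\ge1$. By the Arzel\`a--Ascoli theorem, along a subsequence the functions $\varphi$ converge locally uniformly in $\mathcal F$, the solutions converge uniformly, and the finitely many bits are the same. The limit is a solution with $\eta=0$ that contradicts the claim.

The class $\mathcal F$ is invariant under $\varphi\mapsto\varphi(c\,\cdot)/c$ for $c>0$, and $F$ is positively homogeneous in $g$. Hence $\sqrt{E(T_0)}\le\varrho\sqrt{E(0)}$ whenever $\eta\le\eta_0\sqrt{E(0)}$. In the opposite case, Gronwall's inequality gives $\sqrt{E(T_0)}\le C'\eta$. In both cases,
\[
\sqrt{E(T_0)}\le\varrho\sqrt{E(0)}+C'\eta .
\]
Iterating this over sufficiently many periods proves the first bound in \eqref{sc}.
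\end{proof}

The convergence of \eqref{sign} can now be established.

\begin{Theorem}\label{thsign}
Let Assumptions \ref{A1}--\ref{A3} hold. There are $M_0$ and $\alpha>0$, depending only on $m$ and $h$, such that for every integer $M\ge M_0$ and every initial state, \eqref{sign} gives
\[
Z(t)\le Ce^{-\alpha t}Z(0),\qquad t\ge0 .
\]
The constant $C$ depends only on $m,h,N$ and $M$.
\end{Theorem}
\begin{proof}
Solutions exist for all time, because the closed loop is globally Lipschitz between writes.

\emph{Nested equilibria.} For $0\le k\le N$, let $\Pi_k(\x)$ be the point that agrees with $\x$ in the coordinates $j>k$ and at which $\PP_1=\dots=\PP_k=0$. It exists and is unique by strong monotonicity. We have $\Pi_0(\x)=\x$ and $\Pi_N(\x)=\x^*$. For $\mathbf y=\Pi_k(\x)$ and $\mathbf y'=\Pi_k(\x')$,
\begin{equation}\label{nest}
m\|\mathbf y-\mathbf y'\|^2\le\sum_{j>k}(x_j-x_j')(\PP_j(\mathbf y)-\PP_j(\mathbf y'))
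\le h\|\x_{>k}-\x'_{>k}\|\,\|\mathbf y-\mathbf y'\|,
\end{equation}
where $\x_{>k}=(x_j)_{j>k}$. Thus $\Pi_k$ is $\kappa$-Lipschitz in $\x_{>k}$. Apply \eqref{nest} with $k-1$ in place of $k$ to two points that differ only in $x_k$. This shows that $\PP_k\circ\Pi_{k-1}$ has difference quotients in $[m,L]$ as a function of $x_k$.

Define $e_k=x_k-[\Pi_k(\x)]_k$ and $z_k=(e_k,v_k/\omega_k)$. By uniqueness, replacing $x_k$ by $x_k-e_k$ turns $\Pi_{k-1}(\x)$ into $\Pi_k(\x)$. Together with $\Pi_k(\x^*)=\x^*$, this gives
\begin{equation}\label{equiv}
\|\x-\Pi_k(\x)\|\le\kappa\sum_{j\le k}|e_j|,\qquad |e_k|\le(1+\kappa)\|\x-\x^*\| .
\end{equation}

\emph{One player on one window.} Take $T$ from Lemma \ref{scalar}. Let $I=[t_0,t_0+T/\omega_k]$, where $t_0$ is a multiple of $T/\omega_k$. Put $c=[\Pi_k(\x(t_0))]_k$ and $e=x_k-c$. Let $\varphi(s)$ be the value of $\PP_k\circ\Pi_{k-1}$ at $x_k=c+s$ and $\x_{>k}=\x_{>k}(t_0)$. Then $\varphi\in\mathcal F$. The slower players move by at most
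\[
\Delta=\sup_{t\in I}\|\x_{>k}(t)-\x_{>k}(t_0)\|\le T\sum_{j>k}M^{k-j}\sup_I\|z_j\| .
\]
On $I$ we therefore have
\[
|\PP_k(\x)-\varphi(e)|\le L\sum_{j<k}|e_j|+L\Delta,\qquad |e_k-e|\le\kappa\Delta,
\]
and $e_k=e$ at $t_0$. Lemma \ref{scalar} applies to $(e,v_k/\omega_k)$ in the time variable $\omega_k(t-t_0)$. With a constant $C_1=C_1(m,h)$, it yields
\begin{equation}\label{window}
\|z_k(t_0+T/\omega_k)\|\le\tfrac14\|z_k(t_0)\|+C_1\eta_I,\qquad
\sup_I\|z_k\|\le C_1(\|z_k(t_0)\|+\eta_I),
\end{equation}
where $\eta_I=\sum_{j<k}\sup_I\|z_j\|+\sum_{j>k}M^{k-j}\sup_I\|z_j\|$.

\emph{Small gain.} Let $\alpha=(\ln2)/T$, so that $e^{\alpha t}$ grows by a factor of at most two on any window. Fix a multiple $\bar t$ of $T$, which is a window endpoint for every player, and set
\[
S_k=\sup_{0\le t\le\bar t}e^{\alpha t}\|z_k(t)\|,\qquad R_k=\sum_{j<k}S_j+\sum_{j>k}M^{k-j}S_j .
\]
By \eqref{window}, the values $a_l$ of $e^{\alpha t}\|z_k(t)\|$ at successive window endpoints satisfy $a_{l+1}\le a_l/2+2C_1R_k$. Also $S_k\le2C_1(\max_la_l+R_k)$. Hence
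\begin{equation}\label{sg}
S_k\le C_2(\|z_k(0)\|+R_k),\qquad C_2=C_2(m,h).
\end{equation}
Take $q=1/(1+4C_2)$ and $M_0=q^{-2}$. For $M\ge M_0$,
\[
\sum_kq^kR_k\le\sum_jq^jS_j\sum_{l\ge1}\left(q^l+(qM)^{-l}\right)\le\frac1{2C_2}\sum_jq^jS_j .
\]
Multiplying \eqref{sg} by $q^k$ and summing gives $\sum_kq^kS_k\le2C_2\sum_kq^k\|z_k(0)\|$. This bound does not depend on $\bar t$, and \eqref{equiv} converts it into the stated one.
\end{proof}

Strategy \eqref{sign} is periodic in time and satisfies $|u_i|\le3\omega_i^2|\PP_i(\x)|$. However, its largest gain is exponential in $N$. The next design has equal gains, at the price of needing a bound on the initial error.

\subsection{A parity-based Nash equilibrium seeking strategy}

Now let $b_i\in\{0,1\}$. A \emph{parity write with spacing $\delta$} finds a point $c_i\in\delta\mathbb Z$ nearest to $x_i$ and stores
\[
b_i\leftarrow c_i/\delta \pmod 2 .
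\]
Fix $\nu\in(0,\frac12)$ and a $2$-periodic Lipschitz function $\sigma$ with $\sigma(s)=s$ for $|s|\le1-\nu$. Until its next write, the player can form
\begin{equation}\label{offset}
y_i=\delta\,\sigma(x_i/\delta-b_i),\qquad\text{and}\qquad y_i=x_i-c_i\ \text{ whenever }|x_i-c_i|\le(1-\nu)\delta .
\end{equation}
Thus the bit and the current position recover the entire number $c_i$, as long as the player stays close to it. This is coding with side information \cite{WZ}, where the plant supplies the side information.

Let all players make parity writes at the times $t_k=k\tau$, $k\ge0$, with $\nu=\frac14$ and spacings $\delta_k=\rho e^{-mt_k/4}$. The shrinking grid is the zooming device of \cite{BL}. The input is
\begin{equation}\label{par}
u_i=-a\,\PP_i(\x)+(\dot a+a^2)\,y_i,\qquad a(t)=\gamma\left(1-\cos\frac{2\pi t}\tau\right),\qquad\gamma=\frac{10h^2}m .
\end{equation}

\begin{Theorem}\label{thpar}
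Let Assumptions \ref{A1}--\ref{A3} hold. There are positive constants $c_0$ and $C$, depending only on $m$ and $h$, such that if $0<\tau\le c_0/\sqrt N$ and $Z(0)\le\rho$, then \eqref{par} gives
\[
Z(t)\le C\sqrt N\rho\,e^{-mt/4},\qquad t\ge0 .
\]
The inputs decay at the same exponential rate.
\end{Theorem}
\begin{proof}
Suppose that $\gamma\tau\le1$. Consider the largest initial time interval on which $|x_i-c_i|\le\frac34\delta_k$ for all $i$, where $k$ is the index of the latest write. On this interval $\dot y_i=v_i$ between writes.

Let $\mathbf y=(y_i)$, $\mathbf d=a\mathbf y$ and $\mathbf p=\vv-\mathbf d$. The function $\mathbf p$ is continuous across writes, because $a(t_k)=0$. By \eqref{par}, $\dot{\mathbf p}=-a(\mathbf p+\PP(\x))$. For $\mathbf e=\x-\x^*$ and $\mathbf w=\mathbf p+\PP(\x)$ we obtain
\[
\dot{\mathbf e}=-\PP(\x)+\mathbf w+\mathbf d,\qquad \dot{\mathbf w}=-a\mathbf w+H(\x)\dot{\mathbf e},\qquad
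\|\mathbf d\|\le4\gamma\sqrt N\rho\,e^{-mt/4}.
\]
The function $\mu(t)=\exp\int_0^t(a-\gamma)\,ds$ takes values in $[\frac12,2]$. Define the Lyapunov function
\[
V=\|\mathbf e\|+\vartheta\mu\|\mathbf w\|,\qquad\vartheta=\frac m{4h^2}.
\]
For almost every $t$,
\begin{align*}
\dot V&\le-m\|\mathbf e\|+\|\mathbf w\|+\|\mathbf d\|
+\vartheta\mu\left(-\gamma\|\mathbf w\|+h^2\|\mathbf e\|+h\|\mathbf w\|+h\|\mathbf d\|\right)\\
&\le-\tfrac m2\|\mathbf e\|-\vartheta\mu\left(\gamma-h-2/\vartheta\right)\|\mathbf w\|+\tfrac32\|\mathbf d\|
\ \le\ -\tfrac m2V+\tfrac32\|\mathbf d\| .
\end{align*}
Therefore $V(t)\le(V(0)+24\gamma\sqrt N\rho/m)e^{-mt/4}$. Since $\|\vv\|\le h\|\mathbf e\|+\|\mathbf w\|+\|\mathbf d\|$, there is $C=C(m,h)$, independent of $\tau$, with
\[
\max\{\|\mathbf e\|,\|\vv\|\}\le C\sqrt N\rho\,e^{-mt/4}\le C\sqrt N\delta_k .
\]
Choose $c_0=\min\{1/\gamma,1/(5C)\}$. Then a player moves by at most $\delta_k/5$ between writes, so $|x_i-c_i|\le\frac7{10}\delta_k$. The interval under consideration thus has no finite endpoint. The statement on the inputs follows from \eqref{par}.
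\end{proof}

\subsection{A lower bound on the number of writes}

With measured velocities, $\uu=-\gamma(\PP(\x)+\vv)$ converges without any memory. This is the preceding calculation with $a\equiv\gamma$ and $\mathbf d=0$. The next theorem quantifies what is lost without them. It allows any finite number of shared bits, and the strategy may know the whole game.

\begin{Theorem}\label{lower}
Fix a game satisfying Assumptions \ref{A1}--\ref{A3} and a finite-memory strategy. If $Z(t)\le\varepsilon$ at a given time $t$ for all initial states with $Z(0)\le\rho$, then
\begin{equation}\label{lb}
W(t)\ge2N\log_2(\rho/\varepsilon).
\end{equation}
If the total number of writes is finite, then the initial states from which $Z(t)\to0$ form a null set.
\end{Theorem}
\begin{proof}
Prescribe a word of $W(t)$ values for the writes in $[0,t)$. This makes $\bb$ a known function of time, and the closed loop becomes
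\[
\dot\x=\vv,\qquad\dot\vv=U(s,\x,\bb(s)),\qquad 0\le s\le t .
\]
This vector field has zero divergence. By Liouville's theorem, its time-$t$ map preserves Lebesgue measure on its domain. (For Lipschitz $U$, mollify in $\x$ and pass to the limit.) The preimage of the cube $\{Z\le\varepsilon\}$ therefore has measure at most $(2\varepsilon)^{2N}$.

Every actual solution follows one of the $2^{W(t)}$ words. Hence the initial states with $Z(t)\le\varepsilon$ have outer measure at most $2^{W(t)}(2\varepsilon)^{2N}$. Comparison with $(2\rho)^{2N}$ proves \eqref{lb}.

Suppose there are $W$ writes in total. The sets of initial states with $\sup_{s\ge t}Z(s)\le\varepsilon$ increase with $t$, so their union has outer measure at most $2^W(2\varepsilon)^{2N}$. Letting $\varepsilon\to0$ proves the last statement.
\end{proof}

\begin{Remark}
In \eqref{sign} and \eqref{par}, player $i$ uses only $t$, $x_i$, $\PP_i(\x)$ and $b_i$. With this information, no player can give up its bit. Indeed, for $f_i=mx_i^2/2$ every player is a closed system, and Theorem \ref{lower} applies to it with $N=1$.
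\end{Remark}

\section{Extension to networked games with an optimal number of writes}\label{ext}

We now show that \eqref{lb} is sharp, even under partial information. Let $\mathcal G$ be a known undirected connected graph on the players. A one-bit strategy is \emph{distributed} if player $i$ uses no positions other than its own and those of its neighbors. No other signals are exchanged. As in the distributed strategies of \cite{YYY}, player $i$ can evaluate $\PP_i$ at points other than the current action profile.

We say that accuracy $\varepsilon$ \emph{costs at most $W$ writes} if there is a time $t_\varepsilon$, the same for all admissible games and initial states, such that $W(t_\varepsilon)\le W$ and $Z(t)\le\varepsilon$ for all $t\ge t_\varepsilon$.

\subsection{A position feedback that rescales the state}

Fix a smooth nondecreasing function $\beta$ with $\beta=0$ on $(-\infty,0]$, $\beta=1$ on $[1,\infty)$ and $\int_0^1\beta=\frac12$. For $\lambda\in[\frac12,2]$ and $\omega>0$, let
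\[
T_p=\frac{4\pi}{\omega(1+\lambda^{-2})},\qquad s(t)=\left(1+(\lambda^{-2}-1)\beta(t/T_p)\right)^{-1/2}.
\]
The \emph{$(\lambda,\omega)$-pulse} is the position feedback
\begin{equation}\label{pulse}
\ddot y=\left(\ddot s/s-\omega^2/s^4\right)y,\qquad 0\le t\le T_p .
\end{equation}
This is the Ermakov scaling used to expand harmonic traps in \cite{Chen}. We call $\sqrt{y^2+\dot y^2/\omega^2}$ the \emph{$\omega$-amplitude} of the state $(y,\dot y)$.

\begin{Lemma}\label{lpulse}
The $(\lambda,\omega)$-pulse maps $(y_0,v_0)$ to $(\lambda y_0,v_0/\lambda)$. If $A$ is the initial $\omega$-amplitude, then during the pulse
\[
|y|\le\max\{1,\lambda\}A,\qquad|\dot y|\le C\omega A,\qquad|\ddot y|\le C\omega^2A,
\]
with an absolute constant $C$. The final $(\omega/\lambda^2)$-amplitude is $\lambda A$.
\end{Lemma}
\begin{proof}
Let $\theta(t)=\omega\int_0^ts^{-2}$ and $Q(\theta)=y_0\cos\theta+(v_0/\omega)\sin\theta$. The function $y=sQ(\theta)$ satisfies
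\[
\dot y=\dot sQ+(\omega/s)Q',\qquad\ddot y=(\ddot s-\omega^2/s^3)Q,
\]
so it solves \eqref{pulse}. The function $s$ moves monotonically from $1$ to $\lambda$, its derivative vanishes at both ends, and $\theta(T_p)=2\pi$. This gives the initial and final states. The bounds follow from $|Q|,|Q'|\le A$ and $\omega T_p\ge4\pi/5$.
\end{proof}

\subsection{A distributed strategy that attains the lower bound}

The strategy consists of stages. In a stage, the players first use parity writes to reduce their velocities by a factor of almost two per write. They then move toward the equilibrium without further loss of information. To do so, they signal through their positions and retract every signal after use, as in Bennett's reversible computation \cite{Bennett}.

\begin{Lemma}\label{stage}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $\x^*$ lie in a known bounded set $X$. For every $r>0$ and every integer $\ell\ge1$, there is a distributed one-bit strategy, on a time interval of fixed length at least $2\pi$, in which each player makes $2\ell+13$ writes. If $Z\le r$ at the start, then $Z\le2^{-\ell}r$ at the end, and $Z\le C_0r$ and $\|\uu\|_\infty\le C_0r$ throughout. Here $C_0\ge2$ is an absolute constant.
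\end{Lemma}
\begin{proof}
Put $K=\ell+6$. All pulses act on the offset $y_i$ from the latest parity write. For each write we bound $|x_i-c_i|$ by a fixed fraction, less than one, of the spacing. With $\nu$ chosen accordingly, \eqref{offset} then gives $y_i=x_i-c_i$.

\emph{Step 1: reducing the velocities.} For $j=1,\dots,2K$, every player makes a parity write with spacing $\delta_j$ and applies the $(\lambda_j,\Omega_j)$-pulse, where
\[
\delta_j=2^{-j}r,\qquad\lambda_j=2(1-2^{-j-1}),\qquad\Omega_j=8\cdot2^{j/2}.
\]
Since $\prod_j(1-2^{-j-1})\ge\frac12$, we have $|v_i|\le4\delta_j$ before pulse $j$. The $\Omega_j$-amplitude is thus at most
\[
\tfrac12\delta_j\sqrt{1+2^{-j}}\le\tfrac12\delta_j(1+2^{-j-1}).
\]
By Lemma \ref{lpulse}, $|y_i|\le(1-4^{-j-1})\delta_j$ during the pulse, as required. Velocities and inputs are $O(r)$, because $\Omega_j\delta_j\le8r$ and $\Omega_j^2\delta_j=64r$. The net displacement caused by pulse $j$ is at most $\delta_j/2$. After this step,
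\[
\|\x-\x^*\|_\infty\le\tfrac32r,\qquad\|\vv\|_\infty\le2\cdot4^{-K}r .
\]

\emph{Step 2: contracting the positions.} Every player makes its last parity write of the stage, with spacing $\delta=8r$ and $\nu=\frac18$. From now on, $c_i$ denotes the resulting grid point and $(y_i^0,v_i^0)$ the state at this write. We have $|y_i^0|\le4r$ and $|x_i^*-c_i|\le\frac{11}2r$, and the $4^{-K}$-amplitude is at most $\sqrt{20}\,r<5r$.

Apply $K$ pulses with $\lambda=\frac12$ and frequencies $4^{-K},4^{1-K},\dots,4^{-1}$. During these pulses $|y_i|\le5r$. They produce the state $(2^{-K}y_i^0,2^Kv_i^0)$, whose $1$-amplitude is at most $5\cdot2^{-K}r$.

\emph{Step 3: inserting the equilibrium.} Let $\eta=2^{-\ell-1}mr/(h\sqrt N)$. Fix a finite ordered set $D\subset\R^N$ such that every point of $X$ is within distance $\eta$ of $D$. The set
\[
D_i=\{\xi\in D:|\PP_i(\xi)|\le h\eta\}
\]
is determined by $f_i$, so the input of player $i$ may depend on it. A point of $D$ nearest to $\x^*$ lies in every $D_i$. Let $\hat\x$ be the first element of $\bigcap_iD_i$. Then $m\|\hat\x-\x^*\|\le\|\PP(\hat\x)\|\le\sqrt Nh\eta$, and hence
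\begin{equation}\label{xhat}
\|\hat\x-\x^*\|\le2^{-\ell-1}r,\qquad|\hat x_i-c_i|\le6r .
\end{equation}

We now add $(\hat x_i-c_i)/8$ to every $y_i$, using no writes. Measure time from the start of this step. The default input is $u_i=-y_i$, under which $y_i$ oscillates freely with frequency one. Schedule one \emph{round} for every pair consisting of a player $j$ and a tuple $(B_1,\dots,B_N)$ of subsets of $D$ with nonempty intersection. The rounds occupy disjoint time intervals, and the length of the whole step is a positive multiple of $2\pi$.

Consider a round, occupying $[t_1-N,t_1+N]$. Let $\xi$ be the first element of $\bigcap_iB_i$, and fix a spanning tree of $\mathcal G$ rooted at $j$. For a player $i$ at depth $k\ge1$, and for the root, define
\begin{align*}
\zeta_i(t)&=\beta(t-t_1+k)-\beta(t-t_1-k),& d_i&=\delta/2,\\
\zeta_j(t)&=\beta(t-t_1)\cos t,& d_j&=(\xi_j-c_j)/8 .
\end{align*}
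The root obtains $c_j$ as $x_j-y_j$. For a player $i$ at any depth $k\ge0$, the function $\ddot\zeta_i+\zeta_i$ vanishes outside $I_k=[t_1-k,t_1+k+1]$. Moreover, $\zeta_{i'}=1$ on $I_k$ for each child $i'$ of $i$.

Let $\chi$ be a $1$-periodic Lipschitz function that equals $0$ within $\frac18$ of the integers and $1$ within $\frac18$ of the half-integers. The inputs during the round are
\begin{equation}\label{round}
u_i=-y_i+d_i(\ddot\zeta_i+\zeta_i)\,\mathbf 1_{\{D_i=B_i\}}\prod_{i'\text{ child of }i}\chi(x_{i'}/\delta).
\end{equation}
They are locally Lipschitz in $\x$ and use only permitted information.

Let $o_i(t)$ be the free oscillation that continues the state of player $i$ from the start of the round, and suppose that its amplitude is at most $\frac78r$. Let $\theta_i=1$ if $D_{i'}=B_{i'}$ for all $i'$ in the subtree rooted at $i$, and let $\theta_i=0$ otherwise. We claim that
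\begin{equation}\label{sol}
y_i(t)=o_i(t)+\theta_id_i\zeta_i(t).
\end{equation}
If $\theta_j=1$, then $\xi=\hat\x$ and $|d_j|\le\frac34r$. So \eqref{sol} gives $|y_i|\le5r$ for all $i$, which is within the range of \eqref{offset}. Let $i$ have depth $k$ and let $i'$ be a child of $i$. On $I_k$, \eqref{sol} gives $x_{i'}=c_{i'}+o_{i'}+\theta_{i'}\delta/2$ with $|o_{i'}|\le\delta/8$, and so $\chi(x_{i'}/\delta)=\theta_{i'}$. Consequently \eqref{round} reads $\ddot y_i+y_i=\theta_id_i(\ddot\zeta_i+\zeta_i)$, which \eqref{sol} satisfies. Uniqueness of solutions proves the claim.

At the end of the round, every player other than the root is back on its previous oscillation. The oscillation of the root has gained $\frac18(\hat x_j-c_j)\cos t$ if $(B_i)=(D_i)$, and is unchanged otherwise. Each player receives this increment exactly once. All amplitudes thus stay below $5\cdot2^{-K}r+\frac34r<\frac78r$, which justifies the supposition by induction over the rounds. At the end of the step,
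\[
y_i=2^{-K}y_i^0+\tfrac18(\hat x_i-c_i),\qquad v_i=2^Kv_i^0 .
\]

\emph{Step 4: restoring the scale.} Apply three pulses with $\lambda=2$ and frequencies $1,\frac14,\frac1{16}$. By Lemma \ref{lpulse}, $|y_i|\le7r=\frac78\delta$ throughout. The final state is
\[
x_i=\hat x_i+2^{3-K}y_i^0,\qquad v_i=2^{K-3}v_i^0 .
\]
Hence $|x_i-\hat x_i|\le2^{-\ell-1}r$ and $|v_i|\le2^{-K-2}r$. With \eqref{xhat}, this gives $Z\le2^{-\ell}r$.

Each player has made $2K+1=2\ell+13$ writes. In Steps 2 and 4, frequencies are at most one and amplitudes are at most $7r$. In Step 3, the functions $\zeta_i$ and their first two derivatives are bounded by an absolute constant. Together with the bounds in Step 1, this gives $C_0$.
\end{proof}

Concatenating stages yields the main result of this section.

\begin{Theorem}\label{opt}
Let Assumptions \ref{A1}--\ref{A3} hold and let $\mathcal G$ be connected. Suppose that $\x^*$ lies in a known bounded set and that $Z(0)\le\rho$ for a known $\rho$. There is an absolute constant $C$ for which the following statements hold.
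\begin{enumerate}
\item For each $\varepsilon\in(0,\rho]$, there is a distributed one-bit strategy under which accuracy $\varepsilon$ costs at most
\[
2N\log_2(\rho/\varepsilon)+CN\quad\text{writes.}
\]
\item There is a single distributed one-bit strategy under which every accuracy $\varepsilon\in(0,\rho]$ costs at most
\[
2N\log_2(\rho/\varepsilon)+CN\left(1+\sqrt{\log_2(\rho/\varepsilon)}\right)\quad\text{writes.}
\]
\end{enumerate}
In both cases $\x(t)\to\x^*$, $\vv(t)\to0$ and $\uu(t)\to0$.
\end{Theorem}
\begin{proof}
Given positive integers $\ell_1,\ell_2,\dots$, run Lemma \ref{stage} successively with $\ell=\ell_k$ and $r=\rho\,2^{-(\ell_1+\dots+\ell_{k-1})}$. Every stage lasts at least $2\pi$, so the strategy is defined for all $t\ge0$. The first $k$ stages use $N\sum_{j\le k}(2\ell_j+13)$ writes. At all later times, $Z$ and $\|\uu\|_\infty$ are at most $C_0\rho\,2^{-(\ell_1+\dots+\ell_k)}$, which proves convergence.

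Let $\Lambda=\log_2(C_0\rho/\varepsilon)$. For the first statement, take $\ell_1=\lceil\Lambda\rceil$ and choose the other $\ell_j$ arbitrarily. For the second, take $\ell_j=j$, and let $k$ be the least integer with $k(k+1)/2\ge\Lambda$. Then $k\le\sqrt{2\Lambda}+1$ and $\sum_{j\le k}\ell_j\le\Lambda+k$. So at most $N(2\Lambda+15k)$ writes are used.
\end{proof}

\begin{Remark}
Step 3 enumerates tuples of subsets of a fine grid, and its duration is enormous. Theorem \ref{opt} shows that \eqref{lb} cannot be improved by more than $O(N)$, but it is not a practical design. When all positions are visible, a nearly optimal number of writes is compatible with exponential convergence, although the rate may be very small.
\end{Remark}

\begin{Corollary}
Let Assumptions \ref{A1}--\ref{A3} hold, let $\mathcal G$ be complete, and let $Z(0)\le\rho$ for a known $\rho$. For each integer $\ell\ge1$, there is a one-bit strategy under which $Z$ and $\uu$ decay exponentially and every accuracy $\varepsilon\in(0,\rho]$ costs at most $(2+13/\ell)N(\log_2(C_0\rho/\varepsilon)+\ell)$ writes. No bound on $\x^*$ is needed.
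\end{Corollary}
\begin{proof}
During Step 3, $x_i-c_i\in[-\delta/8,5\delta/8]$ for every $i$. These boxes are uniformly separated as $\mathbf c=(c_i)$ ranges over $\delta\mathbb Z^N$. Hence every player can read $\mathbf c$ from $\x$, and any bounded function of $\mathbf c$ extends to a Lipschitz function of $\x$.

Since $\|\x^*-\mathbf c\|_\infty\le6r$, we may take $D=\mathbf c+rD^0$, where $D^0$ is a fixed $(\eta/r)$-net of $[-6,6]^N$, and index the rounds by subsets of $D^0$. The duration of a stage is then independent of $r$. Using the same $\ell$ in all stages gives exponential decay, and $\lceil\log_2(C_0\rho/\varepsilon)/\ell\rceil$ stages give accuracy $\varepsilon$.
\end{proof}

\section{A numerical example}\label{ex}

The values in this section come from the closed-form solutions above.

\subsection{One write of the sign-based strategy}
Take $N=1$, $f_1=x_1^2/2$ and $m=h=1$, so that $\tau_0=1$. Start from $(x_1,v_1)=(0,-1)$ with $b_1=1$. The player enters the stiffened side, and $x_1(t)=-\sin(\sqrt3t)/\sqrt3$ on $[0,1]$. By \eqref{energy}, the energy at the next write has dropped from $0.5$ to $\frac12-\frac13\sin^2\sqrt3\approx0.175$.

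\subsection{One parity write}
Take spacing $\delta=1$, $\nu=\frac14$ and the $(1.6,1)$-pulse. The state $(x_1,v_1)=(7.4,\,0.16)$ has $c_1=7$ and writes $b_1=1$. The state $(7.775,\,0.16)$ has $c_1=8$ and writes $b_1=0$. In both cases $|y_1|<0.7$ during the pulse, and both states are mapped to $(7.64,\,0.1)$. They now differ only in the bit, which the next write erases. This two-to-one merging is what Theorem \ref{lower} counts.

\subsection{Five players}
Consider five players with scalar actions on any connected graph, and an error reduction by the factor $2^{20}$. Every finite-memory strategy needs at least $200$ writes. One stage of Lemma \ref{stage} achieves this reduction with $265$ writes and five bits of storage. The distributed strategies of \cite{YYY} store $35$ and $30$ real numbers, respectively.

\section{Conclusions}\label{conc}

For strongly monotone games with Lipschitz pseudo-gradients, the observer and the filter of \cite{YYY} can be replaced by a clock and one bit per player. When each player has access to its own gradient, the convergence can be made global and exponential. Given bounds on the initial error and on the equilibrium, the least number of scheduled writes that reduces the error from $\rho$ to $\varepsilon$ is $2N\log_2(\rho/\varepsilon)+O(N)$ on every connected graph. All results assume exact measurements. It remains open whether the optimal count can be reached without prior bounds, and how it changes under measurement noise or a limit on the running time.

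\end{document}
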